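\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\FD}{\mathfrak{FD}_{\cU}}
\newcommand{\dimU}{\dim_{\cU}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Adversarially Robust Learning:\\ A Dichotomy of Adversaries and the Full-Degree Conjecture}
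\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which adversaries robust learnability is governed by shattering. \citet*{MHS22} conjectured that the sample complexity of robust learning is always proportional to the \emph{full-degree dimension}, the robust analogue of the DS dimension. We show that the answer is decided by one parameter of the adversary, its \emph{cluster number}, which depends only on how the perturbation sets overlap. If it is finite, then for every class the sample complexity, the full-degree dimension and the robust shattering dimension are proportional. If it is infinite, the conjecture fails in both directions: a class of full-degree dimension one is not learnable, and a class of infinite full-degree dimension is learnable from $1/\eps$ examples. The dichotomy holds for every adversary when partial concepts are allowed. With ordinary hypothesis classes it holds, among other cases, for additive perturbations from any compact set $K\subseteq\bbR^p$, where the conjecture is true if and only if $K$ is finite. In particular, it is false for every norm ball, already on the real line.
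\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider binary classification against an adversary who perturbs each test input. Without the adversary, the only obstacle to learning is a large shattered set. In multiclass learning, the only obstacle is a large \emph{pseudo-cube}: a finite family of labelings in which every coordinate of every member can be changed on its own \citep{DS14,BCDMY22}. Both obstacles are concrete patterns that can be described without mentioning a learner.

For robust learning, \citet*{MHS22} characterized learnability by a dimension that quantifies over all orientations of their global one-inclusion graph, and an orientation is in effect a learner. They conjectured that the robust version of a pseudo-cube gives an equivalent description. This leads to the questions we study:
\begin{center}
\emph{Are pseudo-cubes exactly the obstacles to robust learning?\\
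For which adversaries does shattering determine the sample complexity?}
\end{center}

\paragraph{Problem setup.}
An adversary is a map $\cU:\cX\to2^{\cX}$ assigning a nonempty perturbation set to each input. A predictor $f:\cX\to\{\pm1\}$ is \emph{robustly correct} on $(x,y)$ if $f\equiv y$ on $\cU(x)$. Its robust risk under a distribution $P$ is the probability that it is not robustly correct on $(x,y)\sim P$. We call $P$ \emph{realizable} for a class $\cH\subseteq\{\pm1\}^{\cX}$ if some $h\in\cH$ has robust risk zero. Let $\cE_m(\cH,\cU)$ be the infimum, over all learners, of the worst-case expected robust risk after $m\ge0$ i.i.d.\ examples from a realizable distribution. Learners know $\cH$ and $\cU$ and may be improper. The sample complexity is
\[
\cM_\eps(\cH,\cU)=\min\{m:\cE_m(\cH,\cU)\le\eps\},
\]
and $\cH$ is \emph{robustly learnable} if this is finite for all $\eps>0$. The $(\eps,\delta)$ sample complexity is comparable to this quantity by Markov's inequality. To set measurability aside, we take distributions to be countably supported. Logarithms are to base $2$.

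\paragraph{Related work and gaps.}
Finite VC dimension suffices for robust learning against every adversary \citep{MHS19}, and the sample complexity is now known to be at most linear in it \citep{Mon26,HS26}. This settled the third of the three conjectures of \citet{MHS22}. Finite VC dimension is not necessary, however, so these results do not say which pairs $(\cH,\cU)$ are learnable. The other two conjectures concern that question. Conjecture~1 states that, at fixed accuracy and confidence, the sample complexity is $\Theta(\FD(\cH))$, where the full-degree dimension $\FD$ measures the largest robust pseudo-cube. Conjecture~2 states that the robust shattering dimension $\dimU$ of \citet{MHS19}, which measures the largest cube, can be arbitrarily smaller than the sample complexity. The multiclass counterparts of both statements are true \citep{BCDMY22,Pab26}.

Two examples suggest that the answer should depend on the adversary.

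\begin{exam}
\label{ex:partition}
Suppose that any two perturbation sets are equal or disjoint, as when the adversary may overwrite a fixed set of features. The learner has to label each cell of a partition, and a cube is just a shattered set of cells.
\end{exam}

\begin{exam}
\label{ex:interval}
Let $\cX=\bbR$ and $\cU(x)=[x-1,x+1]$. Many different perturbation sets now contain a given point $z$. A training example reveals the label of $z$, and also reveals on \emph{which} of these sets the target is constant. That choice can encode any amount of information about the target, and at test time the adversary can erase it by presenting $z$.
\end{exam}

\paragraph{Our contributions.}
In Section~\ref{sec:dichotomy} we define the cluster number $\kappa(\cU)$ and state our main result, Theorem~\ref{thm:main}. Every adversary is either \emph{tame} ($\kappa<\infty$), like Example~\ref{ex:partition}, or \emph{wild} ($\kappa=\infty$), like Example~\ref{ex:interval}.

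For every wild adversary, Section~\ref{sec:wild} constructs a class with $\FD=1$ on which no learner beats robust risk $1/2$, and a class with $\FD=\infty$ that is learnable with risk $1/(m+1)$. These are classes of partial concepts. Section~\ref{sec:total} turns them into ordinary hypothesis classes for a wide range of adversaries, including all norm balls. This refutes Conjecture~1 in both directions and implies Conjecture~2.

For every tame adversary, we prove Conjecture~1 with constants depending only on $\kappa(\cU)$. Section~\ref{sec:learner} gives a learner whose sample complexity is linear in $\dimU$, and Section~\ref{sec:cubes} shows that every pseudo-cube yields a cube of proportional dimension. So there is no intermediate case: once partial concepts are allowed, pseudo-cubes characterize learnability against an adversary exactly when cubes already do.

\section{A dichotomy of adversaries}
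\label{sec:dichotomy}

\subsection{Background: conflicts, cubes and pseudo-cubes}

Let $\cA=\{\cU(x):x\in\cX\}$. Inputs with the same perturbation set are interchangeable, so we call a pair $(A,y)\in\cA\times\{\pm1\}$ an \emph{example}. Our learners use an input $x$ only through $\cU(x)$, and our lower bounds use one representative input for each set.

The \emph{conflict graph} $G_\cU$ has the examples as vertices and joins $(A,+1)$ to $(B,-1)$ whenever $A\cap B\neq\emptyset$. This bipartite graph is familiar from work on optimal robust loss \citep[e.g.,][]{BCSM21}. The set $\Rob(f)$ of examples on which a predictor $f$ is robustly correct is independent in $G_\cU$. Conversely, every independent set lies in some $\Rob(f)$: predict $+1$ exactly on the union of its positive examples. We may therefore assume that a learner outputs an independent set $I$, and that its risk is $1-P(I)$.

A \emph{partial concept} is an independent set of $G_\cU$, and a \emph{class} $\cC$ is a nonempty family of partial concepts \citep[cf.][]{AHHM21}. A set of examples is \emph{realizable} if it lies in a concept, and a distribution is realizable if its support is. An ordinary, or \emph{total}, class $\cH$ corresponds to $\cC=\{\Rob(h):h\in\cH\}$.

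\begin{defn}[Robust Shattering and Full-Degree Dimensions]
\label{def:dims}
A sequence of $d$ edges of $G_\cU$ is \emph{shattered} if every choice of one endpoint from each edge is realizable. The supremum of such $d$ is $\dimU(\cC)$.

A nonempty finite family $V$ of realizable $n$-element sets has \emph{full degree} if, for all $v\in V$ and $a\in v$, there is a neighbor $b$ of $a$ with $(v\setminus\{a\})\cup\{b\}\in V$. We call this exchange a \emph{flip} of $a$. The supremum of such $n$ is $\FD(\cC)$.
\end{defn}

For total classes these are the dimensions of \citet{MHS19,MHS22}. (The latter paper uses multisets, but a repeated example cannot be flipped, since its replacement would conflict with the remaining copy.) A shattered sequence gives a full-degree family, so $\dimU\le\FD$. If $V$ has full degree and $F$ lies in one of its members, then
\begin{equation}
\label{eq:link}
V_F=\{v\setminus F:\ F\subseteq v\in V\}\quad\text{also has full degree.}
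\end{equation}

\subsection{The cluster number}

Two vertex sets are \emph{anticomplete} if they are disjoint and no edge joins them. They are \emph{complete} to each other if all edges between them are present.

\begin{defn}[Cluster Number]
A \emph{$k$-cluster} is a nonempty finite vertex set inducing a subgraph of minimum degree at least $k$. The \emph{cluster number} $\kappa(\cU)$ is the supremum of those $k$ for which $G_\cU$ contains $k$ pairwise anticomplete $k$-clusters.
\end{defn}

\begin{thm}[Dichotomy]
\label{thm:main}
Let $\cU$ be any adversary.
\begin{enumerate}[(i)]
\item If $\kappa(\cU)<\infty$, there is a constant $C$, depending only on $\kappa(\cU)$, such that for every class $\cC$, total or partial, and every $\eps\le1/4$, with $d=\dimU(\cC)$,
\[
d\le\FD(\cC)\le Cd
\qquad\text{and}\qquad
\frac d2\le\cM_\eps(\cC,\cU)\le C\,\frac{d}{\eps}\log\frac1\eps .
\]
\item If $\kappa(\cU)=\infty$, there are classes $\cC_1,\cC_2$ such that, for every $m$,
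\[
\FD(\cC_1)=1,\quad \cE_m(\cC_1,\cU)\ge\frac12,
\qquad\qquad
\FD(\cC_2)=\infty,\quad \cE_m(\cC_2,\cU)\le\frac1{m+1}.
\]
\end{enumerate}
\end{thm}

We say that $\cU$ has \emph{private points} if every $A\in\cA$ has at least two points, one of which lies in no other member of $\cA$.

\begin{thm}[Total Classes]
\label{thm:total}
\leavevmode
\begin{enumerate}[(i)]
\item If $\cU$ has private points, the classes in Theorem~\ref{thm:main}(ii) can be taken total. Every conflict graph is the conflict graph of an adversary with private points.
\item Let $K\subseteq\bbR^p$ be nonempty and compact, and let $\cU(x)=x+K$. If $K$ is finite, then $\kappa(\cU)\le|K|^2$. If $K$ is infinite, then $\kappa(\cU)=\infty$ and the classes in Theorem~\ref{thm:main}(ii) can be taken total.
\end{enumerate}
\end{thm}

Thus, in the model with total classes, the full-degree conjecture holds for all adversaries with a given conflict graph if and only if the cluster number of that graph is finite.

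\section{Finite full-degree dimension is neither sufficient nor necessary}
\label{sec:wild}

An \emph{$(n,D)$-block} is a list of $n$ pairwise anticomplete $D$-clusters. A \emph{transversal} of a block consists of one example from each of its clusters, and is always independent.

\begin{thm}
\label{thm:wild}
There are integers $D_2,D_3,\dots$ with the following property. Suppose that $G_\cU$ contains an $(n,D_n)$-block for each $n\ge2$, and that these blocks are pairwise vertex-disjoint. Then there are classes $\cC_1,\cC_2$ as in Theorem~\ref{thm:main}(ii), all of whose concepts are transversals of these blocks.
\end{thm}

This implies Theorem~\ref{thm:main}(ii). Indeed, if $\kappa(\cU)=\infty$, we can choose the blocks in turn. If the earlier ones use $r$ vertices, take $n+r$ pairwise anticomplete $D_n$-clusters and keep $n$ that avoid those vertices.

To store information in an example, as in Example~\ref{ex:interval}, we assign it a \emph{tag}. Let $\cT^+$ and $\cT^-$ be disjoint sets of $M$ positive and $M$ negative tags. A \emph{tagging} gives each example a tag whose sign is its label. In a complete bipartite cluster, any two opposite tags can be placed in conflict. The next lemma, proved in Appendix~\ref{app:tags}, gives two substitutes for this in an arbitrary cluster.

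\begin{lem}[Tagging]
\label{lem:tags}
For all $M\ge1$ and $\eta\in(0,1]$ there is $D$ such that every $D$-cluster has:
\begin{enumerate}[(a)]
\item a tagging, and for each tag $\theta$ a distribution $\nu_\theta$ on the examples tagged $\theta$, such that $\nu_\theta(I)+\nu_{\theta'}(I)\le1+\eta$ for all $\theta\in\cT^+$, $\theta'\in\cT^-$ and independent sets $I$;
\item a nonempty subset, with a tagging of its own, in which every example has neighbors with all $M$ tags of the opposite sign.
\end{enumerate}
\end{lem}

We use the lemma with $M$ and $\eta$ depending only on $n$, which determines $D_n$. The next two subsections prove Theorem~\ref{thm:wild}.

\subsection{An unlearnable class of full-degree dimension one}
\label{sec:staircase}

Each pair of clusters will share a position on a long path, and flips will move this position along the path. Since the path ends, no pair supports a full-degree family. Since it is long, a random concept is unlikely to be at an end. For a single pair, this resembles the correlations in chained Bell inequalities \citep{BC90}.

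\paragraph{Construction.}
Fix the $n$th block and put $L=n^2$ and $\eta=1/n$. A \emph{state} $\omega$ consists of signs $\sigma\in\{\pm1\}^n$ and positions $t_{ij}\in\{0,\dots,4L-1\}$, for $i<j$, satisfying
\begin{equation}
\label{eq:parity}
\sigma_i=(-1)^{\lceil t_{ij}/2\rceil},\qquad \sigma_j=(-1)^{\lfloor t_{ij}/2\rfloor}.
\end{equation}
Each value of $(\sigma_i,\sigma_j)$ allows exactly one residue of $t_{ij}$ modulo $4$. So in a uniformly random state, $\sigma$ is uniform and each $t_{ij}$ is uniform. The $i$th tag of $\omega$ is
\[
\theta_i(\omega)=\Big(\sigma_i,\ \big(\lfloor t_{ji}/2\rfloor\big)_{j<i},\ \big(\lceil t_{ij}/2\rceil\big)_{j>i}\Big)\in\{\pm1\}\times\{0,\dots,2L\}^{n-1},
\]
and its sign is $\sigma_i$. Tag each cluster $i$ by Lemma~\ref{lem:tags}(a) with $M=(2L+1)^{n-1}$, and call the resulting distributions $\nu^i_\theta$. The class $\cC_1$ consists of all transversals $(a_1,\dots,a_n)$, over all blocks, whose tags are $\theta_1(\omega),\dots,\theta_n(\omega)$ for some state $\omega$.

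\paragraph{The dimension is at most one.}
Otherwise, by \eqref{eq:link}, there is a full-degree family $V$ of pairs. Some member of $V$ lies in clusters $i<j$ of some block. For a realizable pair $\{a,b\}$ with $a$ in cluster $i$ and $b$ in cluster $j$, the tag of $a$ gives $\lceil t_{ij}/2\rceil$ and the tag of $b$ gives $\lfloor t_{ij}/2\rfloor$. Hence the pair determines $t=t_{ij}$. Choose such a pair in $V$ with $t$ as large as possible.

If $t$ is even, flip $a$ to get $\{a',b\}\in V$. The example $a'$ is in the same block as $b$ because the pair is realizable, and so it is in cluster $i$ because it is adjacent to $a$. The new position $t'$ satisfies $\lfloor t'/2\rfloor=\lfloor t/2\rfloor$. Since $a'$ and $a$ have opposite labels, \eqref{eq:parity} gives $t'\neq t$. Thus $t'=t+1$. If $t$ is odd, flip $b$ instead. Then $\lceil t'/2\rceil=\lceil t/2\rceil$ and $t'\ne t$, so again $t'=t+1$. Both cases contradict the choice of $t$.

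\paragraph{The class is not learnable.}
Define $\omega^i$ from $\omega$ by negating $\sigma_i$ and making the following replacements. For $j>i$, replace $t_{ij}$ by the other integer with the same value of $\lfloor\cdot/2\rfloor$. For $j<i$, replace $t_{ji}$ by the other integer with the same value of $\lceil\cdot/2\rceil$. This preserves \eqref{eq:parity} and all tags except the $i$th, whose sign changes. The result is a state unless $t_{ji}\in\{0,4L-1\}$ for some $j<i$. So $\omega\mapsto\omega^i$ pairs up at least a $1-n/(2L)$ fraction of the states.

Draw $\omega$ uniformly, draw $a_j\sim\nu^j_{\theta_j(\omega)}$ independently for $j\in[n]$, and let $P$ be uniform on the concept $\{a_1,\dots,a_n\}$. Condition on the indices of the $m$ training examples and on the index $i$ of the test example. With probability at least $1-m/n$, the index $i$ is not a training index. In that case, given $\omega$, the learner's output $I$ is independent of $a_i$, and it has the same law under $\omega$ and $\omega^i$. The probability that $a_i\in I$, averaged over these two states, is therefore
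\[
\tfrac12\,\Ex_I\big[\nu^i_{\theta_i(\omega)}(I)+\nu^i_{\theta_i(\omega^i)}(I)\big]\le\frac{1+\eta}2 .
\]
It follows that
\begin{equation}
\label{eq:lower}
\cE_m(\cC_1,\cU)\ge\Big(1-\frac mn\Big)\Big(1-\frac n{2L}\Big)\frac{1-\eta}2 .
\end{equation}
Letting $n\to\infty$ gives $\cE_m(\cC_1,\cU)\ge1/2$. In particular, the union of all concepts is not independent, so $\FD(\cC_1)=\dimU(\cC_1)=1$. \qed

\subsection{A learnable class of infinite full-degree dimension}
\label{sec:tournament}

\citet{BCDMY22} observed that an \emph{infinite}, tree-like pseudo-cube can be easy to learn, because the newest label in a sample identifies the older ones. We make this idea work in a finite family by letting a tournament decide which example is newer.

\paragraph{Construction.}
Fix the $n$th block. Take a finite tournament in which, for every set of at most $n$ vertices, some vertex beats all of them. Such tournaments exist \citep{Erd63}. A tag is a pair $(\sigma,\tau)$, where $\sigma\in\{\pm1\}^n$ and $\tau$ is a vertex of the tournament. In cluster $i$, its sign is $\sigma_i$. Replace each cluster by the tagged subset from Lemma~\ref{lem:tags}(b), in which every tag occurs.

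The class $\cC_2$ consists of all transversals $(a_1,\dots,a_n)$, over all blocks, whose tags $(\sigma^i,\tau_i)$ satisfy two conditions:
\begin{enumerate}
\item the vertices $\tau_1,\dots,\tau_n$ are distinct and linearly ordered by the tournament;
\item whenever $\tau_j$ beats $\tau_i$, the label of $a_i$ is $\sigma^j_i$.
\end{enumerate}
Such transversals exist: let each $\tau_j$ beat all the previous ones, and take all $\sigma^j$ equal.

\paragraph{The dimension is infinite.}
Take a concept in the $n$th block and an index $i$. Let $\sigma$ be its vector of labels with the $i$th entry negated, and let $\tau$ beat all $\tau_j$ with $j\ne i$. By Lemma~\ref{lem:tags}(b), $a_i$ has a neighbor tagged $(\sigma,\tau)$. Exchanging $a_i$ for this neighbor preserves both conditions, with the new example at the top of the order. So the finitely many concepts of this block form a full-degree family, and $\FD(\cC_2)\ge n$ for every $n$.

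\paragraph{The class is learnable.}
A nonempty sample identifies its block. The learner takes the training example that is highest in the tournament order and reads its tag $(\sigma,\tau)$. It outputs, from each cluster $i$ of the block, all examples with label $\sigma_i$. This set is independent. It contains the chosen example and, by condition~2, every lower example of the target. An error thus requires the test example to be strictly higher than all $m$ training examples. By symmetry, this has probability at most $1/(m+1)$. \qed

\section{A learner for tame adversaries}
\label{sec:learner}

We now prove the sample complexity bounds of Theorem~\ref{thm:main}(i). We first learn when each example is responsible for only a few conflicts, and then reduce every tame adversary to that case.

\subsection{From sparse conflicts to learners}

\begin{lem}
\label{lem:sparse}
Let $G'$ be a spanning subgraph of $G_\cU$ whose edges are oriented with out-degrees at most $\Delta$, where $\Delta\ge1$. Let $\dimU(\cC)=d$ with $1\le d\le\ell$, and put $\lambda=\lceil2\log(2\Delta)\rceil$. There is a deterministic rule that maps $(\lambda+1)\ell$ examples to an independent set $I$ of $G'$ such that, for every realizable $P$,
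\[
\Ex\,[1-P(I)]\le\frac{12\,d\log(e\ell/d)}{\ell}.
\]
\end{lem}

As in the halving algorithm \citep{Lit88}, we charge errors to changes in a count of realizable patterns. Here one part of the sample is held fixed, another part is allowed to flip, and we track a high moment of the count.

List the out-neighbors of each example, and pad each list to length $\Delta$ with a symbol $\bot$. No set containing $\bot$ is realizable. For sequences of examples $S$ and $R=(a_1,\dots,a_r)$, and for $\mathbf b=(b_1,\dots,b_r)$ with $b_j$ in the list of $a_j$, define
\begin{align*}
N(S,R,\mathbf b)&=\big|\big\{J\subseteq[r]:\ S\cup\{a_j:j\notin J\}\cup\{b_j:j\in J\}\text{ is realizable}\big\}\big|,\\
Z(S,R)&=\Ex_{\mathbf b}\,N(S,R,\mathbf b)^\lambda ,
\end{align*}
where the $b_j$ are independent and uniform on their lists. If the sets $J$ counted by $N$ shatter some positions, then the edges $a_jb_j$ at those positions are shattered. So Sauer's lemma \citep{Sau72} gives
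\begin{equation}
\label{eq:sauer}
N(S,R,\mathbf b)\le(e\ell/d)^d\qquad\text{whenever }\ell\ge\max\{r,d\}.
\end{equation}
We write $S+a$ for the sequence $S$ with $a$ appended.

\begin{framed}
\noindent Call an example $a$ \emph{plausible} for $(S,R)$ if $Z(S+a,R)\ge\frac34Z(S,R)$. Let $I(S,R)$ be the set of plausible examples that have no plausible out-neighbor.

\smallskip\noindent Split the sample into parts of sizes $\lambda\ell$ and $\ell$. Let $S_s$ and $R_r$ be their prefixes of lengths $s$ and $r$. Output the examples that lie in $I(S_s,R_r)$ for more than half of the pairs $(s,r)$ with $0\le s<\lambda\ell$ and $0\le r<\ell$.
\end{framed}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Each $I(S,R)$ is independent in $G'$, since every edge leaves one of its endpoints. Any two examples in the output share one of these sets, so the output is independent as well.

Subsets of realizable sets are realizable, and the sets $J$ can be split according to whether they contain the last position. These two facts give
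\begin{align}
N(S+a,R,\mathbf b)&\le N(S,R,\mathbf b),\label{eq:mono}\\
N(S,R+a,\mathbf b+b)&=N(S+a,R,\mathbf b)+N(S+b,R,\mathbf b).\label{eq:split}
\end{align}
In particular, $Z(S+a,R)$ is at most both $Z(S,R)$ and $Z(S,R+a)$.

Suppose that $a$ and an out-neighbor $b$ are both plausible. Write $N,N_a,N_b$ for the counts with first argument $S,S+a,S+b$ and remaining arguments $R,\mathbf b$. By \eqref{eq:mono}, we have $\min\{N_a,N_b\}^\lambda\ge N_a^\lambda+N_b^\lambda-N^\lambda$, and the right side has mean at least $Z(S,R)/2$. The list of $a$ yields $b$ with probability $1/\Delta$, so by \eqref{eq:split},
\begin{equation}
\label{eq:jump}
Z(S,R+a)\ge\frac1\Delta\Ex_{\mathbf b}\,(N_a+N_b)^\lambda\ge\frac{2^\lambda}{2\Delta}Z(S,R)\ge2^{\lambda/2}Z(S+a,R).
\end{equation}

Now draw $S\sim P^s$, $R\sim P^r$ and $a\sim P$ independently. Put $\phi(s,r)=\Ex\log Z(S,R)$ and $\Lambda=d\log(e\ell/d)$. The set $J=\emptyset$ is always counted, so \eqref{eq:sauer} gives $0\le\phi(s,r)\le\lambda\Lambda$ for $r\le\ell$. Consider
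\begin{align*}
\alpha(s,r)&=\phi(s,r)-\phi(s+1,r)=\Ex\log\frac{Z(S,R)}{Z(S+a,R)},\\
\beta(s,r)&=\phi(s,r+1)-\phi(s+1,r)=\Ex\log\frac{Z(S,R+a)}{Z(S+a,R)}.
\end{align*}
Both logarithms are nonnegative. The first exceeds $\log(4/3)>1/3$ when $a$ is not plausible. By \eqref{eq:jump}, the second is at least $\lambda/2$ when $a$ is plausible and has a plausible out-neighbor. Hence
\[
\Pr[a\notin I(S,R)]\le3\alpha(s,r)+\frac2\lambda\beta(s,r).
\]
Average over $s<\lambda\ell$ and $r<\ell$. Telescoping in $s$ bounds the average of $\alpha$ by $\Lambda/\ell$. Since $\beta(s,r)=\alpha(s,r)+\phi(s,r+1)-\phi(s,r)$, telescoping in $r$ then bounds the average of $\beta$ by $(1+\lambda)\Lambda/\ell$. As $\lambda\ge2$, the average error of the sets $I(S_s,R_r)$ is at most $6\Lambda/\ell$. By Markov's inequality, the majority vote at most doubles this.
\end{proof}

\subsection{A sample makes the conflicts sparse}

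A tame adversary can have dense conflicts, so we need to remove them without losing much probability mass. We use the following result, in which $K_{t,t}$-free means having no complete bipartite subgraph with $t$ vertices on each side.

\begin{thm}[{\citealp[Theorem 1.3]{NSS23}}]
\label{thm:nss}
For all integers $t,c\ge1$ there is $D$ such that every finite $K_{t,t}$-free graph of minimum degree at least $D$ contains two anticomplete $c$-clusters.
\end{thm}

Applying the theorem repeatedly inside the clusters it produces gives any desired number of pairwise anticomplete clusters. Call a graph \emph{$\Delta$-degenerate} if each nonempty finite subgraph has a vertex of degree at most $\Delta$. We conclude that for all $k,t$ there is $\Delta(k,t)\ge1$ such that
\begin{equation}
\label{eq:degenerate}
\kappa(\cU)<k\quad\Longrightarrow\quad\text{every $K_{t,t}$-free induced subgraph of $G_\cU$ is $\Delta(k,t)$-degenerate.}
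\end{equation}
The vertices of a finite $\Delta$-degenerate graph can be ordered so that each has at most $\Delta$ earlier neighbors. This gives an orientation with out-degrees at most $\Delta$. By compactness, infinite $\Delta$-degenerate graphs have such orientations too.

\begin{lem}
\label{lem:container}
Let $\kappa(\cU)<k$ and $\eta\le1/2$. From $O(k^2\eta^{-1}\log(1/\eta))$ examples drawn from any distribution $P$ with independent support, one can define a vertex set $W$ that induces a $K_{k,k}$-free graph and satisfies $\Ex[1-P(W)]\le(2k^2+1)\eta$.
\end{lem}

\begin{proof}
The vertex neighborhoods of $G_\cU$ form a set system of VC dimension less than $k^2+k$. To see this, suppose that they shatter a set of that size. It lies in one neighborhood, and hence on one side of the graph. Split it into $k$-sets $A_1,\dots,A_k$ and further vertices $p_1,\dots,p_k$. Let $w_{ij}$ be a vertex whose neighbors in the shattered set are exactly $A_i\cup\{p_j\}$. The sets $A_i\cup\{w_{i1},\dots,w_{ik}\}$ are $k$ pairwise anticomplete copies of $K_{k,k}$, contradicting $\kappa(\cU)<k$.

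Let $W_0$ be the set of vertices with no neighbor in the sample. The support of $P$ is independent, so $P(W_0)=1$. By the $\eps$-net theorem \citep{BEHW89}, with probability at least $1-\eta$ the sample meets every neighborhood of mass greater than $\eta$. On that event, the neighborhood of each vertex of $W_0$ has mass at most $\eta$.

Choose a maximal family of pairwise anticomplete copies of $K_{k,k}$ inside $W_0$. It has fewer than $k$ members, so it covers at most $2k^2$ vertices. Obtain $W$ from $W_0$ by deleting all neighbors of these vertices, which deletes the vertices themselves as well. By maximality, $W$ contains no $K_{k,k}$. On the event above, $P(W)\ge1-2k^2\eta$.
\end{proof}

\begin{proof}[Proof of the sample complexity bounds in Theorem~\ref{thm:main}(i)]
If $d=0$, the union of all concepts is independent and no examples are needed. Let $1\le d<\infty$ and $k=\kappa(\cU)+1$. Obtain $W$ from Lemma~\ref{lem:container} with $\eta=\eps/(4k^2+2)$. Let $G'$ be the spanning subgraph of $G_\cU$ that keeps only the edges inside $W$. By \eqref{eq:degenerate}, it has an orientation with out-degrees at most $\Delta(k,k)$.

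Apply Lemma~\ref{lem:sparse} to fresh examples, with $\ell=O(d\eps^{-1}\log(1/\eps))$. This gives a set $I$ that is independent in $G'$ and has $\Ex[1-P(I)]\le\eps/2$. Then $I\cap W$ is independent in $G_\cU$ and has expected risk at most $\eps$.

The lower bound is the usual one. Given $n$ shattered edges, choose a random endpoint of each and let $P$ be uniform on the chosen endpoints. If an edge does not appear in the sample, the output misses its chosen endpoint with probability at least $1/2$. So $\cE_m\ge\frac12(1-m/n)$, and risk at most $1/4$ requires $m\ge n/2$. This also covers $d=\infty$.
\end{proof}

\section{From pseudo-cubes to cubes}
\label{sec:cubes}

It remains to show that $\FD\le C\dimU$ for tame adversaries. This does not follow from Section~\ref{sec:learner}, since the class $\cC_2$ shows that a large full-degree family need not make learning hard. Nor can we discard a few examples as in Lemma~\ref{lem:container}, since that may destroy full degree. The next lemma instead removes all large bicliques by \emph{fixing} a bounded number of examples. It is proved in Appendix~\ref{app:link}.

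\begin{lem}
\label{lem:link}
For every $k$ there are $m_0$ and $t$ with the following property. Let $\kappa(\cU)<k$, and let $\cF$ be a nonempty finite family of finite independent sets that is closed under taking subsets. Then there is $F\in\cF$ with $|F|\le m_0$ such that
\[
L(F)=\{a\notin F:\ F\cup\{a\}\in\cF\}
\]
induces a $K_{t,t}$-free graph.
\end{lem}

\begin{proof}[Proof of the bound $\FD(\cC)\le Cd$ in Theorem~\ref{thm:main}(i)]
If $d=0$, no flip is possible and $\FD(\cC)=0$. So let $1\le d<\infty$ and $k=\kappa(\cU)+1$. Let $V$ be a full-degree family of $n$-sets, and apply Lemma~\ref{lem:link} to the family of all subsets of its members. By \eqref{eq:link}, $V_F$ is a full-degree family of $r$-subsets of $L(F)$, where $r\ge n-m_0$. By \eqref{eq:degenerate}, we can order $L(F)$ so that each vertex has at most $\Delta=\Delta(k,t)$ earlier neighbors.

Among all enumerations of all members of $V_F$, let $R=(a_1,\dots,a_r)$ be the lexicographically last. Given $J\subseteq[r]$, start from $R$ and flip the positions of $J$ within $V_F$, in \emph{decreasing} order. When position $i$ is flipped, the positions before it still hold $a_1,\dots,a_{i-1}$. By the choice of $R$, the new entry must come before $a_i$ in the order. So for every $J$ we obtain a realizable set that has $a_i$ at each position $i\notin J$ and an earlier neighbor of $a_i$ at each position $i\in J$.

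Orient the edges inside $L(F)$ towards earlier vertices, and draw $\mathbf b$ from the padded lists as in Section~\ref{sec:learner}. Each $J$ is counted by $N(\emptyset,R,\mathbf b)$ with probability at least $\Delta^{-|J|}$. If $r\ge d$, then \eqref{eq:sauer} gives
\[
2^{r/\Delta}\le(1+1/\Delta)^r\le\Ex_{\mathbf b}N(\emptyset,R,\mathbf b)\le(er/d)^d .
\]
Hence $r=O(d\Delta\log(2\Delta))$, and $n\le m_0+r\le Cd$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Total classes and norm balls}
\label{sec:total}

\subsection{From partial concepts to predictors}

A predictor that extends a partial concept may be robustly correct on additional examples. We have to ensure that these create neither new flips nor new difficulty for the learner.

\begin{proof}[Proof of Theorem~\ref{thm:total}]
(i) Fix a private point $p_A$ in each $A\in\cA$. Given a concept $c$, define $h$ by $h\equiv y$ on $A$ for each $(A,y)\in c$, and by $h=+1$ at all remaining points other than the points $p_A$. For each $A$ that does not occur in $c$, choose $h(p_A)$ so that $h$ is not constant on $A$. Then $\Rob(h)=c$, so every class is total.

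Given any $\cU$, add a new input $p_A$ for each $A\in\cA$. Replace $A$ by $A\cup\{p_A\}$, and use this set as the perturbation set of $p_A$ too. The new adversary has private points and the same conflict graph.

(ii) Two translates $x+K$ and $x'+K$ meet exactly when $x-x'\in K-K$. If $K$ is finite, all degrees in $G_\cU$ are thus at most $|K|^2$.

Let $K$ be infinite, with Euclidean diameter $\rho$. Choose points $z_1,z_2,\dots$ at mutual distances greater than $5\rho$, and let $B_j$ be the closed ball of radius $2\rho$ about $z_j$. Infinitely many distinct translates of $K$ contain $z_j$. Any $D$ of them, each taken with both labels, form a $D$-cluster, and clusters at different points $z_j$ are anticomplete. So $\kappa(\cU)=\infty$. Form the blocks of Theorem~\ref{thm:wild} from one such cluster at each $z_j$, and let $c$ be a concept of $\cC_1$ or $\cC_2$.

By compactness, $K$ has a lexicographically first point $k^-$ and a lexicographically last point $k^+$. Put $u=k^+-k^-$. Every difference of two points of $K$ is lexicographically at most $u$, with equality only for this pair. Hence each progression $z+\mathbb Zu$ meets a translate $x+K$ in at most one point, except for one progression, which meets it in the consecutive points $x+k^-$ and $x+k^+$.

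Working on each progression separately, we can therefore define $g_j:\bbR^p\to\{\pm1\}$ as follows. If $c$ has no example in the $j$th cluster, let $g_j(z+u)=-g_j(z)$ for all $z$. If it has the example $(x_j+K,y)$ there, let $g_j\equiv y$ on $x_j+K$, and let $g_j(z+u)=-g_j(z)$ for all $z\ne x_j+k^-$. Define $h_c=g_j$ on $B_j$, and $h_c=+1$ outside all the balls.

Clearly $c\subseteq\Rob(h_c)$. Suppose that $h_c$ is constant on $x+K$. If $x+K\subseteq B_j$, then $g_j(x+k^-)=g_j(x+k^+)$, which forces this translate to be the one used by $c$. Otherwise, since $x+K$ meets at most one ball, it has a point outside all of them. Then its label is $+1$, and it is disjoint from every translate containing some $z_j$. So $\Rob(h_c)\subseteq c\cup E$, where $E$ is the set of positive examples disjoint from all translates used in the clusters.

No example in $E$ conflicts with a realizable example. Thus none occurs in a full-degree family, and replacing each $c$ by $h_c$ leaves $\FD$ unchanged. The hard distributions for $\cC_1$ remain realizable. For $\cC_2$, the learner ignores the training examples in $E$ and adds $E$ to its output. It errs only if the test example is the unique highest of those among the $m+1$ examples that lie outside $E$. This still has probability at most $1/(m+1)$.
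\end{proof}

\subsection{Examples}

\paragraph{Norm balls.}
Theorem~\ref{thm:total}(ii) applies to closed balls of any positive radius in any norm on $\bbR^p$. For these adversaries, $\cC_1$ rules out every dimension that is finite whenever $\FD$ is. This includes $\dimU$, as predicted by Conjecture~2 of \citet{MHS22}. Likewise, $\cC_2$ rules out every dimension that is infinite whenever $\FD$ is. So Conjecture~1 cannot be repaired by requiring only a constant fraction of the examples to be flippable, whether in each member of the family or on average.

\paragraph{Sparse overlaps.}
When $G_\cU$ itself is $\Delta$-degenerate, Lemma~\ref{lem:sparse} applies directly and gives, with an absolute constant,
\[
\cM_\eps(\cC,\cU)=O\Big(\frac{\dimU(\cC)\,\log(2\Delta)}{\eps}\log\frac1\eps\Big).
\]
This covers Example~\ref{ex:partition}, with $\Delta=1$, and finite sets $K$, with $\Delta=|K|^2$. It also covers some graphs of infinite degree. For instance, if $\cA$ is a laminar family of bounded depth, each edge can be oriented towards the larger set.

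The factor $\log\Delta$ is optimal up to $\log\log\Delta$, even for a bound in terms of $\FD$. To see this, use one block in Section~\ref{sec:staircase}, with $L=n$ and complete bipartite clusters having one example per tag. Then $\eta=0$ and $\Delta\le(2n+1)^{n}$, while \eqref{eq:lower} gives risk at least $1/8$ for all $m\le n/2$.

\subsection{Open questions}

Theorem~\ref{thm:main}(ii) does not hold with total classes for every wild adversary. If $\cA$ consists of all nonempty finite subsets of $\mathbb N$, then $\kappa(\cU)=\infty$. Yet the singletons force $\mathrm{vc}(\cH)\le\FD(\cH)$, so finite full-degree dimension implies learnability for total classes \citep{MHS19}. A classification of all individual adversaries for total classes would thus need more information than the conflict graph, and we leave it open. We also do not know the right dependence of $C$ on $\kappa(\cU)$, which is very large in our proof, or whether tame adversaries require the factor $\log(1/\eps)$.

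\appendix

\section{Proof of Lemma~\ref{lem:tags}}
\label{app:tags}

Degrees and neighborhoods are taken inside the cluster.

\paragraph{Part (a).}
Let $D\ge576M^5/\eta^2$. Let $A$ and $B$ be the positive and negative sides of the cluster, and let $e$ be its number of edges. Each side has at most $e/D$ vertices, so all degrees lie between $D$ and $e/D$. Give each example an independent uniform tag of the correct sign. For any tag $\theta$, put
\[
f_\theta(a)=\frac{M\deg(a)}{e}\,\mathbf 1[a\text{ is tagged }\theta].
\]
For $\theta\in\cT^+$ and $\theta'\in\cT^-$, let $g_{\theta\theta'}(a)$ be $M^2/e$ times the number of edges at $a$ whose endpoints are tagged $\theta$ and $\theta'$. We regard these functions as measures on the cluster.

The total mass $\|f_\theta\|_1$ has mean $1$. Its variance is at most $(M/e^2)\sum_a\deg(a)^2\le M/D$, where the sum runs over one side. So $\Ex\big|\|f_\theta\|_1-1\big|\le\sqrt{M/D}$.

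For $a\in A$, the number $Y$ of its neighbors tagged $\theta'$ is binomial with mean $\deg(a)/M$, and is independent of the tag of $a$. Therefore
\[
\Ex|f_\theta(a)-g_{\theta\theta'}(a)|=\frac1M\cdot\frac{M^2}e\,\Ex|Y-\Ex Y|\le\frac{\sqrt{M\deg(a)}}e\le\frac{\deg(a)}e\sqrt{\frac MD}.
\]
Summing, the $\ell_1$ distance between $f_\theta$ and $g_{\theta\theta'}$ on $A$ has mean at most $\sqrt{M/D}$. The same holds for $f_{\theta'}$ and $g_{\theta\theta'}$ on $B$.

We have bounded $2M+2M^2\le4M^2$ nonnegative error terms. For some tagging, their sum is at most $4M^2\sqrt{M/D}\le\gamma$, where $\gamma=\eta/6$. Fix such a tagging and put $\nu_\theta=f_\theta/\|f_\theta\|_1$, so that $\|\nu_\theta-f_\theta\|_1\le\gamma$. An independent set $I$ contains at most one endpoint of each edge. Hence $g_{\theta\theta'}(I)\le g_{\theta\theta'}(A)\le1+2\gamma$, and
\[
\nu_\theta(I)+\nu_{\theta'}(I)\le g_{\theta\theta'}(I)+4\gamma\le1+\eta .
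\]

\paragraph{Part (b).}
Let $D\ge4M^2\ln(2M)$, and now name the sides so that $|A|\ge|B|$. We first make the graph unbalanced by sampling one side, a device used by \citet{KO04}. Keep each vertex of $B$ independently with probability $1/(4M)$, and give each kept vertex a uniform tag of its sign. Call $a\in A$ \emph{good} if it has kept neighbors with all $M$ tags. This fails with probability at most $M\exp(-D/(4M^2))\le1/2$. So the number of good vertices, minus $M$ times the number of kept vertices, has mean at least $|A|/2-|B|/4>0$. Fix an outcome in which it is positive.

For each good $a$, choose a set $e_a$ of $M$ kept neighbors, one with each tag. For a set $X$ of kept vertices, let $\mu(X)$ be the number of good $a$ with $e_a\subseteq X$. Choose a minimal nonempty set $B'$ of kept vertices with $\mu(B')\ge M|B'|$. It exists because the set of all kept vertices qualifies. Let $A'$ be the set of good $a$ with $e_a\subseteq B'$.

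For every nonempty $X\subseteq B'$, the number of $a\in A'$ for which $e_a$ meets $X$ is
\[
\mu(B')-\mu(B'\setminus X)\ge M|B'|-M|B'\setminus X|=M|X|,
\]
by minimality and $\mu(\emptyset)=0$. By Hall's theorem, we can assign to each $b\in B'$ a set of $M$ vertices $a\in A'$ with $b\in e_a$, using no vertex twice. Give these $M$ vertices the $M$ different tags of their sign, and tag the rest of $A'$ arbitrarily. Then $A'\cup B'$ is the required subset. \qed

\section{Proof of Lemma~\ref{lem:link}}
\label{app:link}

A related reduction to biclique-free graphs, by branching on vertices, appears in \citet{Bon24}. Here we may fix only sets that belong to $\cF$, and their size must not depend on the size of the graph.

We use two facts throughout: $L(F)$ is anticomplete to $F$, and $L(F')\subseteq L(F)$ whenever $F\subseteq F'$. For $1\le q\le k$, define
\[
s_q=k\,2^{k-q},\qquad r_k=k,\qquad r_q=2^{2qs_q}\,r_{q+1}\quad(q<k).
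\]
A \emph{$q$-system of sign $y$ over $F$} consists of:
\begin{itemize}
\item pairwise disjoint sets $A_1,\dots,A_q$, each of $s_q$ examples with label $y$, that are disjoint from $F$ and satisfy $F\cup A_1\cup\dots\cup A_q\in\cF$;
\item sets $B_1,\dots,B_q\subseteq L(F)$, each of size $r_q$, such that $B_i$ is complete to $A_i$ and anticomplete to $A_j$ for all $j\ne i$.
\end{itemize}
A system over $F'$ is also a system over every $F\subseteq F'$. In a $k$-system, the sets $A_i\cup B_i$ are $k$ pairwise anticomplete copies of $K_{k,k}$. So there are no $k$-systems.

\paragraph{Step 1: growing a system.}
Fix the sign $y$ and let $q<k$. Suppose that there is a $q$-system over $F$, and that for each such system $(A_i,B_i)_i$ there is a $q$-system over $F\cup\bigcup_iA_i$. We claim that there is a $(q+1)$-system over $F$.

Call a vertex of $L(F)$ \emph{heavy} for a $q$-system if it has at least $s_q/2$ neighbors in one of the sets $A_i$. As $\cF$ is finite, we can choose a $q$-system $\cS=(A_i,B_i)_i$ over $F$ with the largest number of heavy vertices. Put $A=\bigcup_iA_i$. Let $\cS'=(A'_i,B'_i)_i$ be a $q$-system over $F\cup A$, and put $A'=\bigcup_iA'_i$.

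The $r_q$ vertices of $B'_1$ are heavy for $\cS'$. They have no neighbors in $A$, so they are not heavy for $\cS$. Since $\cS'$ is also a system over $F$, the choice of $\cS$ implies that at least $r_q$ vertices are heavy for $\cS$ and not for $\cS'$. As $|A\cup A'|=2qs_q$, some $r_{q+1}$ of them have the same neighbors in $A\cup A'$. Call this set $B_0$.

The vertices of $B_0$ are heavy for $\cS$, so $B_0$ is complete to a set $A_0\subseteq A$ of size $s_q/2=s_{q+1}$. They are not heavy for $\cS'$, so for each $i$ the set $B_0$ is anticomplete to some $A''_i\subseteq A'_i$ of size $s_{q+1}$. Choose any $B''_i\subseteq B'_i$ of size $r_{q+1}$. These sets lie in $L(F\cup A)$, so they are anticomplete to $A_0$. Since $F\cup A\cup A'\in\cF$, the pairs
\[
(A_0,B_0),\ (A''_1,B''_1),\ \dots,\ (A''_q,B''_q)
\]
form a $(q+1)$-system over $F$, as claimed.

\paragraph{Step 2: removing all $1$-systems.}
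Put $m_1=0$ and $m_{q+1}=m_q+qs_q$. Induction on $q$, using Step~1, shows the following for every $F\in\cF$. If there is a $1$-system of sign $y$ over every $F'\in\cF$ with $F\subseteq F'$ and $|F'\setminus F|\le m_q$, then there is a $q$-system of sign $y$ over $F$.

There are no $k$-systems. Hence every $F\in\cF$ can be extended within $\cF$, by at most $m_k$ elements, to a set over which there is no $1$-system of sign $y$. Further extensions keep this property. Starting from $\emptyset$ and treating the two signs in turn, we get $F_0\in\cF$ with $|F_0|\le2m_k$ over which there is no $1$-system of either sign.

\paragraph{Step 3: removing all large bicliques.}
Put $t=k+2k^2r_1$. Suppose that $F_j\supseteq F_0$ has been defined and that $L(F_j)$ contains a copy $Q_j$ of $K_{t,t}$. Call a vertex \emph{attached} to $Q_j$ if it has at least $r_1$ neighbors there. Let $E_j\subseteq L(F_j)$ be a maximal set of attached vertices with $F_j\cup E_j\in\cF$, and put $F_{j+1}=F_j\cup E_j$. By maximality, no vertex of $L(F_{j+1})$ is attached to $Q_j$.

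We have $|E_j|<4^ts_1$. Otherwise, $s_1$ vertices of $E_j$ would have the same neighbors in $Q_j$, and hence the same label. Together with $r_1$ of those neighbors, they would form a $1$-system over $F_0$.

Suppose that the process produces $Q_0,\dots,Q_{k-1}$. For $j<l$, each vertex of $Q_l$ has fewer than $r_1$ neighbors in $Q_j$. For $j=k-1,\dots,0$ in turn, choose a copy $Q'_j\subseteq Q_j$ of $K_{k,k}$ that avoids all neighbors of the copies already chosen. This is possible because at most $2k^2r_1$ vertices of $Q_j$ are excluded. Each vertex of a chosen copy has a neighbor in that copy, so the copies are also disjoint. They are thus pairwise anticomplete, contradicting $\kappa(\cU)<k$.

Therefore $L(F_j)$ is $K_{t,t}$-free for some $j<k$. The lemma holds with $F=F_j$ and $m_0=2m_k+k\,4^ts_1$. \qed

\end{document}
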